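# Bias of the Cross-Validation Criterion for Bounded Discrepancy Functions Without Smoothness or Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model is fitted to $n$ independent, identically distributed observations by minimizing a discrepancy function with values in $[0,1]$. We assume only that a metric entropy of the model is at most $d$, where $d\ge\log n$. We prove that the leave-one-out cross-validation (CV) criterion, a sum of $n$ terms, has bias at most $Cd^{32}$ for the predictive risk. This holds for every true distribution and every choice among tied minimizers. For a fixed model of finite pseudo-dimension, $d=O(\log n)$. The bias per observation is then $n^{-1}$ up to logarithmic factors, and this power of $n$ cannot be improved. For discrepancies with values in $\{0,1\}$ we obtain the bound $Cd$, which is optimal for $d\le n$ when ties may be broken arbitrarily. In contrast, every criterion that only down-weights the validated observation, including the bias-corrected CV criterion, has bias of order $\sqrt n$ in a two-point model for odd $n$.

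*AMS 2020 subject classifications.* Primary 62F07; Secondary 60G15, 68Q32.

*Key words:* Anti-concentration, Cross-validation criterion, Empirical risk minimization, Model misspecification, Nonregular model, Predictive discrepancy, Stability.

## 1. Introduction

Let $y_1,\dots,y_n$ ($n\ge3$) be independent observations from an unknown distribution $P$, and let $\psi(y|\theta)$, $\theta\in\Theta$, be the discrepancy function of a candidate model. Put
$$\Psi(\theta)=\sum_{i=1}^n\psi(y_i|\theta),\qquad R(\theta)=\mathrm E[\psi(y|\theta)].$$
Let $\hat\theta$ minimize $\Psi$. Let $\hat\theta_{[-i]}$ minimize the same sum without its $i$th term, the minimizer being chosen without reference to $y_i$. The predictive risk and the CV criterion of Stone (1974) are
$$R_{\rm PD}=n\mathrm E[R(\hat\theta)],\qquad \mathrm{CV}=\sum_{i=1}^n\psi(y_i|\hat\theta_{[-i]}).$$

Yanagihara, Yuan, Fujisawa and Hayashi (2013) embedded CV in a class $\mathrm{CV}(\lambda)$, in which $y_i$ keeps the weight $1-\lambda$ in the $i$th fit. They showed that CV has bias $O(n^{-1})$, and that $\lambda=1-1/(2n)$ gives a corrected criterion (CCV) with bias $O(n^{-2})$. Yanagihara and Fujisawa (2012) reached higher orders. These results rest on Taylor expansions around a unique optimum with a nonsingular Hessian.

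The appeal of CV, however, is that it can be used with any discrepancy. This includes classification error, discontinuous models and unidentified latent structures, for which such expansions fail. Is CV still nearly unbiased there?

The question concerns how much one observation can change $R(\hat\theta)$. For classifiers of finite VC dimension, uniform convergence bounds the change by about $n^{-1/2}$ (Kearns & Ron, 1999). The closest earlier result known to us is that of Caponnetto and Rakhlin (2006). They proved that the almost-minimizers over a Donsker class have vanishing $L_2$ diameter. Under entropy and strong approximation assumptions, they also showed that the risks of these almost-minimizers agree at a rate strictly faster than $n^{-1/2}$. Mukherjee *et al.* (2006) and Rubinstein and Simma (2012) studied the change of the loss at the deleted point. Zou, Rahnama Rad and Maleki (2026) express the bias of CV through stability of the risk in high-dimensional problems.

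We show that, for bounded discrepancies of fixed finite dimension, the expected change is $n^{-1}$ up to logarithmic factors, uniformly in $P$. No smoothness, convexity, margin or uniqueness condition is required. In this generality the excess risk of $\hat\theta$ itself can be of order $n^{-1/2}$.

Section 2 states the upper bounds. Section 3 gives lower bounds and treats the other members of the class $\mathrm{CV}(\lambda)$. Section 4 applies the result to structural equation models, and Section 5 concludes. The proofs are in the Appendix.

## 2. Bias of the Cross-Validation Criterion

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We assume that estimators and suprema are measurable. Our only other assumption on the model is the following.

**Condition (C).** We have $0\le\psi\le1$ and $d\ge\log n$. For every set of at most $n^4$ points, there is $\Theta_0\subset\Theta$ with $|\Theta_0|\le e^d$ such that each $\psi(\cdot|\theta)$ is within $n^{-2}$ of some $\psi(\cdot|\theta_0)$, $\theta_0\in\Theta_0$, at all these points.

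**EXAMPLE 1.** Let $0\le\psi\le1$. A finite model satisfies (C) with $d=\log(n|\Theta|)$. If $\Theta\subset\mathbb R^q$ is bounded and $\psi$ is Lipschitz in $\theta$, uniformly in $y$, then $d=O(q\log n)$. The same order holds if the functions $\psi(\cdot|\theta)$ have pseudo-dimension $q$ (Anthony & Bartlett, 1999, Chapter 12). This covers classifiers of VC dimension $q$.

Let $\Delta(\theta)=\Psi(\theta)-\inf\Psi$, and let $\sigma(\theta,\theta')$ be the standard deviation of $\psi(y|\theta)-\psi(y|\theta')$. The first theorem says that parameters which nearly tie in the sample are close in the population (the proof is given in Appendices A.1–A.5).

**THEOREM 1.** *Under* (C), *for every $P$,*
$$\mathrm E\sup_{\theta,\theta'}\Big[\sigma(\theta,\theta')-Cd^2\{\Delta(\theta)+\Delta(\theta')\}\Big]\le\frac{Cd^{31}}{\sqrt n},\tag{1}$$
$$\mathrm E\sup_{\theta,\theta'}\Big[|R(\theta)-R(\theta')|-\frac{Cd^3}{\sqrt n}\{\Delta(\theta)+\Delta(\theta')\}\Big]\le\frac{Cd^{32}}{n}.\tag{2}$$

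Since $\mathrm E[\mathrm{CV}]=\sum_i\mathrm E[R(\hat\theta_{[-i]})]$, this leads to the main result (see Appendix A.5).

**THEOREM 2.** *Under* (C), *for every $P$ and every choice of the minimizers $\hat\theta$ and $\hat\theta_{[-i]}$ as in Section 1,*
$$\big|R_{\rm PD}-\mathrm E[\mathrm{CV}]\big|\le\sum_{i=1}^n\mathrm E\big|R(\hat\theta)-R(\hat\theta_{[-i]})\big|\le Cd^{32}.\tag{3}$$

For each fixed model in Example 1, the bias is therefore polylogarithmic in $n$. Yanagihara *et al.* (2013, Theorem 1) obtained $R_{\rm PD}\le\mathrm E[\mathrm{CV}]$ under a sign condition on two Taylor terms. Under (C), Theorem 2 gives both this inequality and its reverse, up to $Cd^{32}$.

Gaussian approximation alone does not appear to suffice for Theorem 1. The relevant gaps $\Delta$ can be as small as $n^{-1/2}$, and for discrete data $\Psi$ may have exact ties. We use Gaussian approximation only at a coarser scale. There it shows that the near-minimizers have small $L_4$ diameter and lie near a subspace of low dimension. A stable randomized rule then finds this subspace, and exchanging single observations controls the ties within it.

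For binary discrepancies a direct argument gives linear dependence on $d$ (see Appendix A.6).

**THEOREM 3.** *If* (C) *holds and $\psi$ takes only the values $0$ and $1$, then* (3) *holds with $Cd$ in place of $Cd^{32}$.*

## 3. Lower Bounds and Other Criteria

Let $\hat\theta_i(\lambda)$ minimize $\Psi(\theta)-\lambda\psi(y_i|\theta)$, and put
$$\mathrm{CV}(\lambda)=\sum_{i=1}^n\psi(y_i|\hat\theta_i(\lambda)),\qquad 0\le\lambda\le1.$$
By the *two-point model* we mean $y,\theta\in\{0,1\}$ and $\psi(y|\theta)=|y-\theta|$, with ties resolved in favor of $\theta=0$. The next theorem is proved in Appendix A.7.

**THEOREM 4.**

1. *In the two-point model, for every $n$ there is a $P$ with $|R_{\rm PD}-\mathrm E[\mathrm{CV}]|\ge c$.*
2. *If $\log n\le d\le n$, there are a binary model satisfying* (C), *a distribution $P$, and a tie-breaking rule depending on the sample size, such that $R_{\rm PD}-\mathrm E[\mathrm{CV}]\ge cd$.*
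3. *In the two-point model with $P(y=1)=1/2$ and $n$ odd,*
$$R_{\rm PD}-\mathrm E[\mathrm{CV}(\lambda)]\ge c\sqrt n\qquad\text{for every }\lambda\in[0,1).$$

Part 1 shows that the power of $n$ in Theorem 2 is optimal, and part 2 shows that Theorem 3 is sharp. By part 3, ordinary CV is the only member of the class whose bias is always polylogarithmic for such models. The weight $1/(2n)$ used by CCV is enough to let the validated observation decide a tie.

## 4. Application to Structural Equation Models

Consider the normal discrepancy for $y\in\mathbb R^p$,
$$\psi(y|\mu,\Sigma)=p\log(2\pi)+\log|\Sigma|+(y-\mu)'\Sigma^{-1}(y-\mu).$$
Let the candidate model be any compact set of pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite. It may contain superfluous factors, and its optimum may be multiple or lie on the boundary.

**COROLLARY 1.** *If $\mathrm E\exp(\|y\|^\alpha)<\infty$ for some $\alpha>0$, then, for any global minimizers chosen as in Section 1,*
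$$R_{\rm PD}-\mathrm E[\mathrm{CV}]=O\big((\log n)^{32+2/\alpha}\big).$$

The proof is given in Appendix A.7.

## 5. Conclusion

For bounded discrepancies, boundedness of the entropy by a power of $\log n$ is enough to make the bias of CV polylogarithmic. Regularity improves the order further, and CCV exploits it. Without regularity, CCV can be as biased as the sample discrepancy.

The exponent 32 has not been optimized, and Theorem 2 is informative only when $d$ is at most a small power of $n$. We do not know whether the linear bound of Theorem 3 holds for all bounded discrepancies. Our results concern bias and not variance. Even for the majority rule, $\mathrm{CV}/n$ has mean squared error of order $n^{-1/2}$ (Nachum, Urbanke, & Weinberger, 2026).

## Appendix

### A.1. Notation and a Gaussian Comparison

In A.1–A.4, $\Theta$ is finite and ordered, $|\Theta|\le e^d$, and $d\ge\log n$. Let $Q=P\times P$ and
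$$v_\theta(y,y')=\psi(y|\theta)-\psi(y'|\theta).$$
Norms of such functions are taken under $Q$, so that $\|v_\theta-v_{\theta'}\|_2=\sqrt2\,\sigma(\theta,\theta')$. Let $\gamma$ be the standard Gaussian measure on the span of the $v_\theta$ in $L_2(Q)$, and let $g\sim\gamma$. The process
$$G(\theta)=nR(\theta)+\nu\langle g,v_\theta\rangle,\qquad \nu=\sqrt{n/2},$$
has the same mean and covariance as $\Psi$. Put $\Delta_G=G-\min G$.

We use two consequences of Bernstein's inequality and a union bound. Let $\omega_1,\dots,\omega_n$ be independent with a common law $Q'$. For at most $e^D$ functions bounded by $M$, where $D\ge1$,
$$\mathrm E\max_f\Big|\sum_if(\omega_i)-nQ'f\Big|\le C\Big(\sqrt{nD}\max_f\|f\|_{L_2(Q')}+MD\Big).\tag{A1}$$
If the functions are nonnegative, there is a random $\zeta\ge0$ with $\mathrm E\zeta\le CMD$ such that, for all of them,
$$\tfrac12nQ'f-\zeta\le\sum_if(\omega_i)\le2nQ'f+\zeta.\tag{A2}$$

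Near-optimal Gaussian approximations under singular covariance are available for rectangles (Chernozhukov *et al.*, 2026; Lopes & Masini, 2026). The following tool is of the same kind. We prove the form we need by Lindeberg's replacement method.

**LEMMA A.1.** *Let $X_1,X_2,\dots$ be i.i.d. centered vectors in $[-1,1]^M$, where $\log M\le D$ and $D\ge1$. Let $N$ be centered Gaussian with the same covariance, and let $F(x)=\min_jx_j$. For every $b\in\mathbb R^M$,*
$$\Big|\mathrm EF\Big(b+\sum_{i\le n}X_i\Big)-\mathrm EF(b+\sqrt nN)\Big|\le CD\log(en).$$

*Proof.* Let the $W_i$ be independent and uniform on $I=[-\sqrt3,\sqrt3]$, independently of the $X_i$. Fix $z\in\mathbb R^M$ and $k\ge1$. Let $J$ be the first index attaining $F(z+\sum_{i\le2k}W_iX_i)$. Write $\bar p$ for the law of $J$ given the $X_i$, and $p(w)$ for its law when also $(W_1,W_2)=w$. Put
$$h(w)=\mathrm E\big\|\sqrt{p(w)}-\sqrt{\bar p}\big\|^2 .$$
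The $k$ pairs of weights are independent. Their mutual informations with $J$, given the $X_i$, are equal and sum to at most $D$. The squared Hellinger distance is at most the Kullback–Leibler divergence, so the average of $h$ over $I^2$ is at most $D/k$.

For fixed $X_i$, the set of weights on which $J=j$ is convex. If $w^\circ$ is the midpoint of $w$ and $w'$, the Brunn–Minkowski inequality gives
$$p_j(w^\circ)\ge r_j:=\sqrt{p_j(w)p_j(w')}.$$
Both $p(w^\circ)-r$ and $\{p(w)+p(w')\}/2-r$ are nonnegative, with total mass $\frac12\|\sqrt{p(w)}-\sqrt{p(w')}\|^2$. Also $r_j$ lies between $p_j(w)$ and $p_j(w')$. Hence
$$\mathrm E\|p(w)+p(w')-2p(w^\circ)\|_1+h(w^\circ)\le C\{h(w)+h(w')\}.\tag{A3}$$
Average this over small symmetric displacements of one or both coordinates. We find that $h\le CD/k$ on $[-3/2,3/2]^2$, and that
$$\int_I\{h(x,t)+h(t,x)\}\,dx\le CD/k\qquad(|t|\le3/2).$$

Define
$$f(w)=\mathrm EF\Big(z+w_1X_1+w_2X_2+\sum_{i=3}^{2k}W_iX_i\Big),\qquad f_1(w)=\mathrm E\sum_jX_{1j}p_j(w).$$
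Then $f_1$ is a supergradient of $f$ in $w_1$, and $f_1(0,w_2)=0$ because $X_1$ is centered. By (A3),
$$|f_1(w)+f_1(w')-2f_1(w^\circ)|\le C\{h(w)+h(w')\}.\tag{A4}$$

Subtract from $f_1(t,0)$ its linear interpolant at $t=\pm1$, and call the result $\phi(t)$. Each $t\in[-1,1]$ is the midpoint of an endpoint and another point of that interval. So (A4) gives $2\sup|\phi|\le\sup|\phi|+CD/k$ there. Since $f_1(0,0)=0$, it follows that $f_1(t,0)=2\beta t+O(D/k)$ on $[-1,1]$ for some $\beta$.

Now take $w'=(0,-w_2)$ in (A4), integrate in $w_1$, and use $f(0,w_2)=f(w_2,0)$. This yields
$$f(w)=f(0)+\beta\|w\|^2+O\Big(\frac Dk+\int_Ih(x,w_2)\,dx+h(0,-w_2)\Big).$$
Thus $f(\sqrt2,0)$, $f(1,1)$ and $\mathrm Ef(W_1,W_2)$ agree to within $CD/k$, uniformly in $z$.

Replace the $k$th pair of weights by uniform weights, for $k=1,\dots,n$, conditioning on the pairs not yet replaced. Starting once from the weights $(\sqrt2,0)$ and once from $(1,1)$, we obtain
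$$\Big|\mathrm EF\Big(b+\sqrt2\sum_{i\le n}X_i\Big)-\mathrm EF\Big(b+\sum_{i\le2n}X_i\Big)\Big|\le CD\log(en).$$
By homogeneity, consecutive terms of $\mathrm EF(b+2^{-j/2}\sum_{i\le2^jn}X_i)$ differ by at most $C2^{-j/2}D\log(e2^jn)$. Sum over $j\ge0$ and apply the central limit theorem. ∎

Let $\mathcal T$ be a set of $k$-tuples from $\Theta$, and let $s>0$. Then
$$\Pr\Big(\min_{\mathcal T}\sum_j\Delta(\theta_j)\le s\Big)\le2\Pr\Big(\min_{\mathcal T}\sum_j\Delta_G(\theta_j)\le2s\Big)+\frac{Ck^2d^2}{s}.\tag{A5}$$
To see this, write
$$\Big(2s-\min_{\mathcal T}\sum_j\Delta(\theta_j)\Big)_+=k\min\Psi-\min\Big\{k\min\Psi,\ \min_{\mathcal T}\sum_j\Psi(\theta_j)-2s\Big\}.$$
Each term on the right is a minimum of at most $2e^{kd}$ sums whose centered summands are bounded by $k$. By Lemma A.1, replacing $\Psi$ with $G$ changes the expectation by at most $Ck^2d^2$. Finally, $s1\{m\le s\}\le(2s-m)_+\le2s1\{m\le2s\}$ for $m\ge0$.

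### A.2. The $L_4$ Diameter of Near-Minimizers

**LEMMA A.2.** *For $s,t>0$, the probability that some $\theta,\theta'$ satisfy $\Delta(\theta)+\Delta(\theta')\le s$ and $\|v_\theta-v_{\theta'}\|_4^2\ge t$ is at most*
$$Cd^2\Big\{\frac{s}{t\sqrt n}+\frac1{(t\sqrt n)^{1/2}}\Big\}.$$

*Proof.* We may assume $t\ge n^{-1/2}$. For $0<\alpha<1$ define
$$\Gamma_\alpha(w)=\min_p\Big\{\alpha\sum_\theta p_\theta\log p_\theta+\frac1{2\alpha}\Big\|w-\sum_\theta p_\theta v_\theta\Big\|_2^2\Big\},$$
where $p$ ranges over probability vectors. This function is convex, and its gradient is $(w-\sum p_\theta v_\theta)/\alpha$ at the optimal $p$. Since $\Gamma_\alpha(v_\theta)\le0$ and entropy is at most $d$, we have $\|\nabla\Gamma_\alpha(v_\theta)\|_2\le\sqrt{2d}$.

Let $u=v_b-v_a$, and let $u^*$ be the decreasing rearrangement of $|u|$. At the midpoint of $v_a$ and $v_b$, use the average of the two optimal vectors $p$. Pinsker's inequality gives
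$$\frac{\Gamma_\alpha(v_a)+\Gamma_\alpha(v_b)}2-\Gamma_\alpha\Big(\frac{v_a+v_b}2\Big)\ge\frac18\inf_{\tilde u}\Big\{\alpha\|\tilde u\|_\infty^2+\frac{\|u-\tilde u\|_2^2}\alpha\Big\}\ge\frac{\alpha\,u^*(\alpha^2)^2}{32}.$$
For the last step, either $\|\tilde u\|_\infty\ge u^*(\alpha^2)/2$, or $|u-\tilde u|\ge u^*(\alpha^2)/2$ on a set of measure at least $\alpha^2$. The infimum is also strictly positive whenever $u\ne0$.

Let $\Gamma=\sum_{j=1}^J\Gamma_{2^{-j}}$ with $J=\lceil\log_2(32\sqrt n)\rceil$, and put $\xi_a=\nabla\Gamma(v_a)$. Then $\|\xi_a\|_2\le Cd^{3/2}$. Splitting $\int_0^1(u^*)^4$ at the points $4^{-j}$ gives
$$\|u\|_4^2\le\sqrt3\sum_{j=1}^J2^{-j}u^*(4^{-j})^2+\frac1{8\sqrt n}.$$
The quantity $B(b,a)=\Gamma(v_b)-\Gamma(v_a)-\langle\xi_a,v_b-v_a\rangle$ is at least twice the midpoint difference of $\Gamma$. So $B(b,a)>0$ if $v_b\neq v_a$, and $B(b,a)\ge ct$ if $\|v_b-v_a\|_4^2\ge t/4$.

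Put $\varepsilon=Cs/(\nu t)$. Let $K_a$ be the set of $g$ for which $a$ is the first minimizer of $G(\theta)-\varepsilon\nu\Gamma(v_\theta)$. On the translate $K_a-\varepsilon\xi_a$,
$$G(b)-G(a)\ge\varepsilon\nu B(b,a)\qquad\text{for all }b.$$
These translates are disjoint. Indeed, a point common to those for $a$ and $b$ forces $v_a=v_b$, hence $\xi_a=\xi_b$, and hence $a=b$.

If $C$ is large, then on $K_a-\varepsilon\xi_a$ every $b$ with $\Delta_G(b)\le s$ satisfies $\|v_b-v_a\|_4<\sqrt t/2$. So the Gaussian version of the event in the lemma fails on all the translates. Writing $a(g)$ for the index with $g\in K_{a(g)}$, their total measure is
$$\mathrm E\exp\Big\{\varepsilon\langle g,\xi_{a(g)}\rangle-\frac{\varepsilon^2}2\|\xi_{a(g)}\|_2^2\Big\}\ge1-C\varepsilon d^2-C\varepsilon^2d^3.$$
The Gaussian event therefore has probability at most $Cd^2s/(t\sqrt n)$. Apply (A5) with $k=2$ and with $s$ enlarged to $\max\{s,(t\sqrt n)^{1/2}\}$. ∎

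### A.3. The Dimension of Near-Minimizers

The next lemma is in the spirit of Nazarov's (2003) bound on the Gaussian perimeter of a polyhedron. It is relative to the measure of the polyhedron, which may be very thin.

**LEMMA A.3.** *Let $K$ be an intersection of at most $e^D$ half-spaces with $\gamma(K)\ge e^{-D}$, where $D\ge1$. There is a subspace $V$ of dimension at most $11D$ with the following property. Given $g\in K$, with probability at least $1/2$, every affine function $\ell$ that is nonnegative on $K$ satisfies*
$$\ell(g)\ge cD^{-6}\operatorname{dist}(\nabla\ell,V).$$

*Proof.* We may take $K$ closed.

*Step 1.* Let $m$ be the mean of $\gamma(\cdot|K)$, and let $\tau_j$ be the eigenvalues of its covariance. A Gaussian law minimizes the divergence from $\gamma$ among laws with given mean and covariance. Hence
$$\|m\|^2+\sum_j(\tau_j-1-\log\tau_j)\le2D.$$
Let $V$ be spanned by the eigenvectors with $\tau_j<1/2$. Then $\dim V\le11D$.

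A nonnegative log-concave variable $X$ satisfies $\mathrm EX^2\le2(\mathrm EX)^2$ (Karlin, Proschan, & Barlow, 1961). Therefore
$$\ell(m)\ge\operatorname{dist}(\nabla\ell,V)/\sqrt2.\tag{A6}$$
On $K_\eta=m+(1-\eta)(K-m)$ we have $\ell\ge\eta\,\ell(m)$. It remains to show that $\gamma(K_\eta)\ge\gamma(K)/2$ for $\eta=cD^{-6}$.

*Step 2.* Let $\mathcal U$ be the set of normals of the half-spaces. For any subspace $V'$ of dimension $r$, there is a span $W$ of at most $r$ members of $\mathcal U$ such that
$$\operatorname{dist}(u,W)\le(r+1)\operatorname{dist}(u,V')\qquad(u\in\mathcal U).\tag{A7}$$
This is Auerbach's maximal volume argument. Divide each $u$ by $\operatorname{dist}(u,V')+\tau$, where $\tau>0$. Among the projections of the resulting vectors on $V'$, choose a basis of their span with maximal volume. By Cramer's rule, every projection has coefficients in $[-1,1]$ in this basis. This proves (A7) with $\tau$ added to the distance on the right. There are finitely many choices of $W$, so we may let $\tau\to0$.

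*Step 3.* Put $\varepsilon=cD^{-4}$, $\alpha=\sqrt{1-\varepsilon}$ and $k=\lceil CD\rceil$. For a point $x$, let $K(x)=(K-\alpha x)/\sqrt\varepsilon$. Since $\int\gamma(K(x))\,d\gamma(x)=\gamma(K)$, the set of $x$ with $\gamma(K(x))\ge e^{-D}/2$ has measure at least $e^{-D}/2$.

There are at most $e^{CD^2}$ spans of at most $22D+1$ members of $\mathcal U$. Remove those $x$ whose projection on one of these spans has norm larger than $CD$. By Gaussian concentration, the remaining set $\mathcal X$ has measure at least $e^{-D}/4$.

Fix $x\in\mathcal X$. Let $V'$ be the subspace that Step 1 assigns to $K(x)$, so that $\dim V'\le22D$. Let $W$ be given by (A7), and let $\Pi$ be the projection on $W^\perp$. Because $\Pi u$ lies in the span of $W$ and $u$,
$$|\langle u,\Pi x\rangle|\le CD\operatorname{dist}(u,W)\le CD^2\operatorname{dist}(u,V')\qquad(u\in\mathcal U).\tag{A8}$$

Let $g_1,\dots,g_k$ be independent with law $\gamma$ and average $\bar g$. Condition on all of them lying in $K(x)$, an event of probability at least $e^{-CD^2}$. Consider a defining constraint $\ell\ge0$ of $K$, with gradient $u$. By (A6), the nonnegative log-concave variables $\ell(\alpha x+\sqrt\varepsilon g_j)$ have mean at least $c\sqrt\varepsilon\operatorname{dist}(u,V')$. By the Paley–Zygmund inequality, each exceeds half its mean with probability at least $1/8$.

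Chernoff's bound and a union bound now show that, with conditional probability at least $1/2$,
$$\ell(\alpha x+\sqrt\varepsilon\,\bar g)\ge c\sqrt\varepsilon\operatorname{dist}(u,V')$$
for all defining constraints. If the constant in $\varepsilon$ is small enough, this and (A8) imply
$$\alpha x+\sqrt\varepsilon\,\bar g+\varepsilon\Pi x\in K.\tag{A9}$$

*Step 4.* Now take $x\sim\gamma$, independently of the $g_j$. There are at most $e^{CD^2}$ choices of $W$. So for one fixed $W$, (A9) has unconditional probability at least $e^{-CD^2}$.

For this $W$, the vector in (A9) is centered Gaussian. Its variance is $s_1^2=(\alpha+\varepsilon)^2+\varepsilon/k$ on $W^\perp$ and $s_2^2=\alpha^2+\varepsilon/k$ on $W$. Its density is at most $(s_1/s_2)^{\dim W}\le e^{CD}$ times that of $s_1g$. Thus
$$\gamma(K/s_1)\ge e^{-CD^2},\qquad \eta_0:=1-1/s_1\ge cD^{-4}.$$

The Cauchy–Schwarz inequality gives $\gamma(A+z)\ge\gamma(A)^2e^{-\|z\|^2}$ for all sets $A$ and vectors $z$. Since $K_{\eta_0}=K/s_1+\eta_0m$, we get $\gamma(K_{\eta_0})\ge e^{-CD^2}$. By Prékopa's (1973) theorem, that marginals of log-concave functions are log-concave, $\log\gamma(K_\eta)$ is concave in $\eta$. Hence $\gamma(K_\eta)\ge\gamma(K)e^{-C\eta D^6}$ for $0\le\eta\le\eta_0$. ∎

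Call $(\theta_0,\dots,\theta_k)$ a *$\delta$-chain* if, for $1\le j\le k$, the function $v_{\theta_j}$ is at $L_2$ distance at least $\delta$ from the affine hull of its predecessors.

**LEMMA A.4.** *There are absolute constants $C_1\ge1\ge c_1>0$ with the following property. Let $L=\lceil C_1d^3\rceil$, $n^{-1/2}\le\delta\le1$ and $s=c_1\delta\sqrt n/d^{14}$. The probability that some $\delta$-chain $(\theta_0,\dots,\theta_L)$ has $\sum_j\Delta(\theta_j)\le s$ is at most $Cd^8/s$.*

*Proof.* By (A5), it suffices to show that $A=\{\theta:\Delta_G(\theta)\le2s\}$ contains such a chain with probability at most $2/n$. Put $J=\lceil\log_2n\rceil$ and $D=Cd^2$. We build nested polyhedral cells. The cells of generation $0$ are the sets on which a given $a$ is the first minimizer of $G$.

Let $K$ be a cell with minimizer $a$ and $\gamma(K)\ge e^{-D}$. Take $V$ and the constant $c$ from Lemma A.3, and call $b$ *remote* if
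$$cD^{-6}\nu\operatorname{dist}(v_b-v_a,V)>2s.$$
Apply that lemma to the functions $G(b)-G(a)$. It shows that, given $K$, the set $A$ contains a remote point with probability at most $1/2$. Divide that part of $K$ according to which $b$ is the first minimizer of $G$ among the remote points. The pieces are the children of $K$, and each is defined by at most $|\Theta|$ further linear inequalities.

Up to generation $J$, each cell has at most $e^D$ constraints, and there are at most $e^D/n$ cells, provided the constant in $D$ is large. The cells of measure below $e^{-D}$ thus have total measure at most $1/n$. Generation $J$ has total measure at most $2^{-J}\le1/n$. So, with probability at least $1-2/n$, all $v_b$ with $b\in A$ lie within $\beta=Cd^{12}s/\sqrt n$ of an affine subspace of dimension $r\le Cd^2$.

Suppose that this happens and that $A$ contains a chain. The vectors $v_{\theta_j}-v_{\theta_0}$, $1\le j\le L$, span a volume of at least $\delta^L$. Their singular values are at most $2\sqrt L$, and all but $r$ of these are at most $2\beta\sqrt L$. For $c_1$ small, depending on $C_1$, we have $2\beta\sqrt L\le\delta/e$. Then
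$$e^{L-r}\le(2\sqrt L/\delta)^r\le(2\sqrt{Ln})^r,$$
which is false when $C_1$ is large. ∎

### A.4. Ties at the Scale of One Observation

Let $a$ be the first minimizer of $\Psi$, and let $L$ be as in Lemma A.4. For $0<\delta\le1$, let $\Omega_\delta$ be the event that some $b$ satisfies
$$\|v_b-v_a\|_2\ge4\delta,\qquad \Delta(b)\le\frac{\delta}{16\sqrt L}.$$

**LEMMA A.5.** $\Pr(\Omega_\delta)\le Cd^{30}/(\delta\sqrt n)$.

*Proof.* Put
$$s=\frac{c_1\delta\sqrt n}{d^{14}},\qquad B=2(L+4)d,\qquad T=\frac{s}{B(L+1)},\qquad x=\frac{T^2}{\sqrt n}.$$
Then $s\le Cd^7T$ and $T\ge c\delta\sqrt n/d^{21}$. The lemma is trivial if $T<L+1$. So assume $T\ge L+1$, which implies $\delta\ge4L/\sqrt n$.

*Step 1: a randomized description of the near-minimizers.* For $z=(\theta_0,\dots,\theta_L)\in\Theta^{L+1}$, put $k(z)=L$ if $\|v_{\theta_L}-v_{\theta_0}\|_4^2\ge x$. Otherwise, let $k(z)$ be the largest $k$ for which $(\theta_0,\dots,\theta_k)$ is a $\delta$-chain. Call $z$ *regular* if $k(z)<L$.

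Following the exponential mechanism of McSherry and Talwar (2007), draw $Z$, given the sample, from
$$\pi(z)\propto e^{S(z)},\qquad S(z)=Bk(z)-\frac1T\sum_{j=0}^L\Delta(\theta_j).$$
Call $z$ *typical* if $S(z)>\max S-B/2$. The other tuples have total $\pi$-mass at most $e^{(L+1)d-B/2}\le n^{-3}$.

The tuple $(a,\dots,a)$ shows that $\max S\ge0$. Hence every typical $z$ has $\sum_j\Delta(\theta_j)\le s$. By Lemmas A.2 and A.4,
$$\Pr(Z\text{ is not both typical and regular})\le Cd^9/T.\tag{A10}$$

A typical regular $z$ has two further properties.

(i) If $\Delta(b)\le T$, then $v_b$ is within $\delta$ of the affine hull of $v_{\theta_0},\dots,v_{\theta_{k(z)}}$. Otherwise, replacing $\theta_{k(z)+1}$ by $b$ would raise $S$ by at least $B-1$.

(ii) We have $\|v_a-v_{\theta_0}\|_4^2<x$. Otherwise, replacing $\theta_L$ by $a$ would raise $S$ by at least $B$.

For regular $z$, let $V_z$ be the span of the $v_{\theta_j}-v_{\theta_0}$ with $j\le k(z)$, and let $\{e_j\}$ be an orthonormal basis of $V_z$. Put
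$$H_z=\Big(\sum_je_j^2\Big)^{1/2},\qquad h_z=\min(H_z,\sqrt n).$$
For all other $z$, put $h_z=0$. Then $\|h_z\|_2^2\le L$. The function $h_z$ is symmetric in $(y,y')$, whereas each $v_\theta$ is antisymmetric.

Let $u$ be a difference of two $v_\theta$'s, and let $\bar u$ be its projection on $V_z$. Pointwise, $|\bar u|\le\|\bar u\|_2H_z$. Since $\|\bar u\|_2^2=Q(\bar uu)$, it follows that $Q(H_z|u|)\ge\|\bar u\|_2$. Truncating $H_z$ costs at most $2L/\sqrt n$. By antisymmetry, for regular $z$,
$$Q(h_zu_+)\ge\tfrac12\{\|u\|_2-\operatorname{dist}(u,V_z)\}-L/\sqrt n.\tag{A11}$$

*Step 2: a tie affects many observations.* Let $y_1',\dots,y_n'$ be an independent sample, and put $\omega_i=(y_i,y_i')$. Replacing $y_i$ by $y_i'$ changes $\Psi(\theta)$ into $\Psi(\theta)-v_\theta(\omega_i)$. Let $a_i$ be the first minimizer after this replacement, and put $D_i=(v_{a_i}-v_a)(\omega_i)$.

The minimizing properties of $a_i$ and $a$ give $D_i\ge(v_b-v_a)(\omega_i)-\Delta(b)$ for all $b$. Taking $b=a$ shows that $D_i\ge0$. Hence
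$$D_i\ge(v_b-v_a)_+(\omega_i)-\Delta(b).\tag{A12}$$

Apply (A2) under $Q$ to all functions of the forms
$$h_z,\qquad h_z(v_\theta-v_{\theta'})_+,\qquad h_z|v_{\theta_0}-v_\theta|\,|v_{\theta'}-v_\theta|.$$
The resulting $\zeta$ satisfies $\mathrm E\zeta\le CLd\sqrt n$.

Suppose that $\Omega_\delta$ occurs, with witness $b$, and that $Z$ is typical and regular. By (i), applied to $a$ and $b$, the function $u=v_b-v_a$ is within $2\delta$ of $V_Z$. So (A11) gives $Q(h_Zu_+)\ge3\delta/4$. By (A12) and (A2),
$$\sum_ih_Z(\omega_i)D_i\ge\frac{3n\delta}8-\zeta-\Delta(b)(2n\sqrt L+\zeta)\ge\frac{n\delta}4-2\zeta.\tag{A13}$$

*Step 3: the expected effect is small.* Fix $i$, and let $\pi'$ be the distribution $\pi$ computed after the replacement. Then
$$\pi'(z)\propto\pi(z)e^{X_i(z)},\qquad X_i(z)=\frac1T\sum_{j=0}^L(v_{\theta_j}-v_a)(\omega_i).$$
Since $T\ge L+1$, we have $|X_i|\le2$. Therefore
$$\pi'\ge c\pi,\qquad|\pi'(z)-\pi(z)|\le C\pi(z)\Big\{|X_i(z)|+\sum_{z'}\pi(z')|X_i(z')|\Big\}.$$

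Put
$$f_i(z)=h_z(\omega_i)(v_{\theta_0}-v_a)(\omega_i),\qquad f_i'(z)=h_z(\omega_i)(v_{a_i}-v_{\theta_0})(\omega_i).$$
Their sum is $h_z(\omega_i)D_i$. Exchanging $y_i$ and $y_i'$ preserves the joint law of the samples and interchanges $(\pi,f_i)$ with $(\pi',f_i')$. Consequently,
$$\begin{aligned}c\,\mathrm E[h_Z(\omega_i)D_i]&\le\mathrm E\sum_z\min(\pi,\pi')(f_i+f_i')=2\mathrm E\sum_z\min(\pi,\pi')f_i\\&\le2\mathrm Ef_i(Z)+C\,\mathrm E\big[|f_i(Z)|\{|X_i(Z)|+|X_i(Z')|\}\big],\end{aligned}\tag{A14}$$
where $Z'$ is a conditionally independent copy of $Z$.

Sum (A14) over $i$. The functions $h_z(v_{\theta_0}-v_\theta)$ have mean zero by antisymmetry. So (A1) gives $\mathrm E\sum_if_i(Z)\le CLd\sqrt n$.

For the last term of (A14), put
$$\rho=\max\{\|v_b-v_a\|_4^2:\Delta(b)\le s\}.$$
Tuples that are not typical contribute at most $C$ in total, and $f_i(Z)=0$ unless $Z$ is regular. In the remaining case, (ii) gives $\|v_{\theta_0}-v_a\|_4^2\le\min(\rho,x)$. Every entry $\theta$ of $Z$ or $Z'$ also satisfies $\|v_\theta-v_a\|_4^2\le\rho$. By (A2) and Hölder's inequality, the sum of the last terms is at most
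$$C+\frac{CL}T\Big\{n\sqrt L\,\mathrm E\min(\rho,\sqrt{x\rho})+Ld\sqrt n\Big\}.$$

The derivative of $\min(t,\sqrt{xt})$ is at most $\min(1,\sqrt{x/t})$, and $\rho\le4$. By Lemma A.2,
$$\mathrm E\min(\rho,\sqrt{x\rho})\le\frac1{\sqrt n}+Cd^2\int_{n^{-1/2}}^4\frac{s+T}{t\sqrt n}\,dt\le\frac{Cd^{10}T}{\sqrt n}.$$
Thus $\mathrm E\sum_ih_Z(\omega_i)D_i\le Cd^{15}\sqrt n$. This sum is nonnegative, so Markov's inequality, (A10) and (A13) give
$$\Pr(\Omega_\delta)\le\frac{Cd^9}T+\frac{Cd^{15}}{\delta\sqrt n}\le\frac{Cd^{30}}{\delta\sqrt n}.\qquad∎$$

### A.5. Proofs of Theorems 1 and 2

*Theorem 1 for $|\Theta|\le e^d$.* Put
$$U=\max_b\{\|v_b-v_a\|_2-128\sqrt L\,\Delta(b)\}\ge0.$$
If $U>0$, take a maximizing $b$ and a dyadic $\delta$ with $4\delta\le\|v_b-v_a\|_2<8\delta$. Then $\Omega_\delta$ occurs and $U\le8\delta$. Summing Lemma A.5 over dyadic $\delta\in[n^{-1/2},1]$ gives $\mathrm EU\le Cd^{31}/\sqrt n$. The triangle inequality yields (1).

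By Bernstein's inequality, with probability at least $1-1/n$, all pairs satisfy
$$n|R(\theta)-R(\theta')|\le|\Psi(\theta)-\Psi(\theta')|+C\sqrt{nd}\,\sigma(\theta,\theta')+Cd.$$
Together with (1), this proves (2).

*Theorem 1 under* (C). Draw a pool of $n^4$ observations from $P$, with empirical distribution $\tilde P$. Then draw $n$ indices from the pool with replacement. The indices are distinct with probability at least $1-n^{-2}$. Conditionally on this event, the selected observations are i.i.d. from $P$.

Given the pool, apply the finite case to $\tilde P$ and the set $\Theta_0$ from (C). Replacing $\theta$ by its representative in $\Theta_0$ increases $\Delta$ by at most $1/n$. By symmetrization and (C), passing from $\tilde P$ to $P$ changes the risks and the variances $\sigma^2$ uniformly by a quantity of expectation at most $C\sqrt d/n^2$. The suprema in (1) and (2) are nonnegative, so conditioning on distinct indices costs a factor of at most 2. All these errors are absorbed in (1) and (2). ∎

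*Theorem 2.* The minimizing property of $\hat\theta_{[-i]}$ gives
$$\Delta(\hat\theta_{[-i]})\le\psi(y_i|\hat\theta_{[-i]})-\psi(y_i|\hat\theta).$$
This is the comparison behind the monotonicity of $\mathrm{CV}(\lambda)$ in Yanagihara *et al.* (2013). Under (C), symmetrization gives $\mathrm E\sup|\Psi/n-R|\le C\sqrt{d/n}$, and likewise for $n-1$ observations. Hence
$$\sum_i\mathrm E\Delta(\hat\theta_{[-i]})\le\sum_i\mathrm ER(\hat\theta_{[-i]})-\mathrm E\Psi(\hat\theta)\le C\sqrt{nd}.$$
Apply (2) with $\theta=\hat\theta$ and $\theta'=\hat\theta_{[-i]}$, and sum over $i$. ∎

### A.6. Proof of Theorem 3

The idea of combining monotonicity with an entropy bound on influences is related to Kane (2014).

Put $\kappa=d/n$; we may assume $\kappa\le1$. Let $A_k$ be the set of minimizers for the first $k$ observations. It suffices to prove
$$\mathrm E\sup\{|R(\theta)-R(\theta')|:\theta\in A_n,\ \theta'\in A_{n-1}\}\le C\kappa.\tag{A15}$$
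In the pool argument of A.5, binary functions agree exactly with their representatives on the pool. We may therefore assume $|\Theta|\le e^d$. Write $\psi_\theta=\psi(\cdot|\theta)$.

Order $\Theta$ by decreasing risk, and let $a_k$ be the first member of $A_k$. For $k\in\{n-1,n,n+1\}$, let $E_k$ be the event $a_k\ne a_{k-1}$. On $E_k$ we must have $\psi_{a_{k-1}}(y_k)=1$ and $\psi_{a_k}(y_k)=0$. Hence
$$\Pr(E_k)=\mathrm E[\psi_{a_{k-1}}(y_k)-\psi_{a_k}(y_k)]\le C\sqrt\kappa.\tag{A16}$$

Let $f_\theta$ be functions with values in $[0,1]$ and $Pf_\theta^2\le C\kappa$. Write $P_k$ for the empirical distribution of the first $k$ observations. By exchangeability, (A1) and (A16),
$$\big|\mathrm E[f_{a_k}(y_k)-f_{a_{k-1}}(y_k)]\big|\le\mathrm E\max_\theta|(P_k-P)f_\theta|+\Pr(E_k)\max_\theta Pf_\theta\le C\kappa.$$
Take $f_\theta=h_\theta(1-\psi_\theta)$ and then $f_\theta=h_\theta\psi_\theta$. For any functions $h_\theta$ with values in $[0,1]$ and $Ph_\theta^2\le C\kappa$, we obtain
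$$\mathrm E\big[\{h_{a_k}(y_k)+h_{a_{k-1}}(y_k)\}1_{E_k}\big]\le C\kappa.\tag{A17}$$

Fix $m\in\{n-1,n\}$. The values $\theta$ with $\Pr(a_m=\theta)<e^{-2d}$ have total probability at most $1/n$. For these, put $h_\theta=0$.

For every other $\theta$, let $q_\theta$ be the density of $y_1$ given $a_m=\theta$, with respect to $P$. Put $h_\theta=\min(|q_\theta-1|,1)$. Superadditivity of divergence from a product measure gives $mP(q_\theta\log q_\theta)\le2d$. Since
$$q\log q-q+1\ge\tfrac13\min(|q-1|^2,|q-1|),$$
both $Ph_\theta^2$ and $P(|q_\theta-1|-h_\theta)$ are at most $C\kappa$.

On the event $a_m=\theta$, the parameter $\theta$ minimizes the sample discrepancy. Taking conditional expectations gives $P\{q_\theta(\psi_b-\psi_\theta)\}\ge0$ for every $b$. Therefore
$$R(\theta)-R(b)\le P(h_\theta|\psi_b-\psi_\theta|)+C\kappa.$$
Use this with $\theta=a_m$ and with $b$ the last member of $A_m$. We split the integral into two parts.

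First consider $\{\psi_{a_m}=1,\psi_b=0\}$. If $y_{m+1}$ falls in this set, then $E_{m+1}$ occurs. By (A17), this part has expectation at most $C\kappa$.

Next consider $\{\psi_{a_m}=0,\psi_b=1\}$. By (A2), this part is at most twice its empirical version, plus an error of expectation at most $C\kappa$. If $y_m$ falls in this set, then $E_m$ occurs. Exchangeability and (A17) again give $C\kappa$.

Thus the range of $R$ on $A_m$ has expectation at most $C\kappa$. Finally, $|R(a_n)-R(a_{n-1})|$ vanishes off $E_n$, and is at most $C\sqrt\kappa$ outside an event of probability $1/n$. With (A16), this proves (A15). ∎

### A.7. Proofs of Theorem 4 and Corollary 1

*Theorem 4, part 1.* Let $p=P(y=1)=1/2+1/(4\sqrt n)$, so that $R(0)-R(1)=1/(2\sqrt n)$. Let $S$ be binomial with parameters $n-1$ and $p$. Then
$$\Pr(\hat\theta=0)-\Pr(\hat\theta_{[-n]}=0)=\begin{cases}(1-p)\Pr(S=n/2)&(n\text{ even}),\\-p\Pr(S=(n-1)/2)&(n\text{ odd}).\end{cases}$$
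By Stirling's formula, both values have modulus at least $c/\sqrt n$. Multiply by $n\{R(0)-R(1)\}$.

*Part 2.* Let $k=\lfloor d\rfloor$ and $\Theta=\{0,1\}^k$. Let $y$ take each of the values $1,\dots,k$ with probability $1/n$, and the value $0$ otherwise. Put $\psi(j|\theta)=\theta_j$ for $j\ge1$, and $\psi(0|\theta)=0$.

At sample size $n-1$, choose the minimizer $\theta=0$. At sample size $n$, set $\theta_j=1$ exactly when $j$ was not observed. Then $\mathrm{CV}=0$ and $R_{\rm PD}=k(1-1/n)^n\ge k/4$.

*Part 3.* Here $R_{\rm PD}=n/2$. If the observations other than $y_i$ are not evenly split, their counts differ by at least 2. Then $y_i$ does not affect the fit, and its expected loss is $1/2$. If they are evenly split, any $\lambda<1$ gives $\hat\theta_i(\lambda)=y_i$, and the loss is zero. Hence
$$R_{\rm PD}-\mathrm E[\mathrm{CV}(\lambda)]=\frac n2\binom{n-1}{(n-1)/2}2^{-(n-1)}\ge c\sqrt n.\qquad∎$$

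*Corollary 1.* Let $r_n=(10\log n)^{1/\alpha}$. With probability $1-O(n^{-9})$, all observations lie in the ball of radius $r_n$. Given this event, they are i.i.d. from the correspondingly conditioned law.

On the ball, the range of $\psi$ and its Lipschitz constant in $(\mu,\Sigma)$ are $O(r_n^2)$. After rescaling, (C) therefore holds with $d=O(\log n)$. The second inequality of (3) bounds the sum of the expected changes in the conditioned risk by $O(r_n^2\log^{32}n)$.

The conditioned and original risks differ uniformly by $O(n^{-2})$. Also $R$ is bounded on the model, so the exceptional event contributes $O(n^{-8})$. The first inequality of (3) completes the proof. ∎
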